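# Memory of Local Observers in Modular Opacity Monitoring: A Trichotomy for Nested Architectures and Its Failure for All Others

Claude

*Autonomous unpublished manuscript*

**Abstract** When all unobservable events are local, the observer of a modular system is a synchronous composition of finite local observers. This paper studies what replaces that fact when unobservable events are shared. Each subsystem is given a deterministic local observer that reads only its own observable events. Together, the local states must determine the state estimate, or an opacity or anonymity verdict, for every string of at most $T$ observable events, feasible or not. This is possible for all $T$ exactly when the answer does not depend on the order of independent events.

Under that condition, the optimal memory is shown to be bounded, $\Theta(\log T)$ or $\Theta(T)$ bits whenever the architecture is nested. Nested means that any two groups of subsystems sharing an observable event are disjoint or comparable. It is decidable which case applies, and observers attaining the rate can be constructed.

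Among architectures that allow private observable events, nestedness is also necessary. On every other one, including a line of three subsystems, a current-state opacity verdict can require $\Theta(T^\alpha)$ bits for any rational $\alpha\in(0,1/2]$. It is then also undecidable whether the memory is logarithmic or linear. Two shared unobservable events suffice for these negative results.

## 1 Introduction

A system is current-state opaque if an intruder who sees its observable events can never be sure that it is in a secret state (Saboori and Hadjicostis 2007). It is current-state anonymous if the intruder can never identify its state (Wu et al. 2014). Both properties are read from the observer, which tracks the states consistent with the observation. In a modular system the events are recorded at separate places. It is therefore desirable to run one observer at each subsystem, and to combine their states only when an answer is needed.

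*Modular observers.* If no unobservable event is shared, the observer satisfies

$$\mathcal O(G_1\parallel\cdots\parallel G_n)=\mathcal O(G_1)\parallel\cdots\parallel\mathcal O(G_n), \tag{1}$$

see Pola et al. (2017) and Noori-Hosseini et al. (2018). The latter paper uses (1) for incremental verification and points out that it permits online estimation by local observers. Related abstractions are developed by Mohajerani and Lafortune (2020).

With shared unobservable events, (1) fails (Masopust 2018), and opacity verification goes from PSPACE-complete to EXPSPACE-complete (Masopust and Yin 2019). Noori-Hosseini et al. (2018) handle such events by synchronizing subsystems until the events become local, which gives up the locality of the observers.

*Local memory.* The failure of (1) only shows that one particular family of local observers is wrong. Another family may work with finite memory, or with a few counters, or only by keeping a log of linear size. The question of this paper is which memory rates are possible, and whether the rate of a given system can be computed.

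*Decentralized observation.* Finite local memory corresponds to the finite unions of synchronous products studied by Zielonka (1987) and Berstel et al. (2005). The main subject here is the growth rate beyond that case. If observers may exchange their states at shared events, Zielonka's theorem gives finite memory for every regular property that ignores the order of independent events. The observers in (1) exchange nothing, and neither do those considered here.

Tripakis (2004) proves that joint observability relative to a plant language is undecidable, and Tripakis and Rudie (2021) obtain finite observers under a stronger condition. Finite-state separation of relations is studied by Barceló et al. (2023) and in arXiv:2612.50703. Section 6 uses a quantitative form of such separation.

*Growth rates.* Trichotomies between constant, logarithmic and linear cost are known for the two-party communication complexity of regular languages (Tesson and Thérien 2005) and for sliding windows (Ganardi et al. 2016). The first is the closest earlier result. It concerns two players who hold disjoint parts of a string and have unrestricted memory. Here there are arbitrarily many observers, their views overlap, and each reads its view once. The pattern of overlap turns out to decide whether a trichotomy holds.

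*Main contributions.* An architecture lists the groups of subsystems that may share an observable event, and private observable events are always allowed. For answers that do not depend on the order of independent events, the contributions are:

1. On every nested architecture, the optimal memory is bounded, logarithmic or linear in the length of the observation. The rate is decidable, and observers attaining it are constructed. Unobservable events may be shared in any way (Theorem 1).
2. On every other architecture, each rational exponent in $(0,1/2]$ is the exact rate of some current-state opacity verdict (Theorem 2).
3. On every such architecture, no algorithm separates logarithmic from linear memory (Theorem 3).

In the first result, the order condition can be dropped if all observers are told which group executes each event (Corollary 1).

Section 2 gives preliminaries and Section 3 states the problem. Lower bounds for nested architectures are derived in Section 4, and matching observers are constructed in Section 5. Section 6 treats the remaining architectures, and Section 7 concludes.

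## 2 Preliminaries

A *modular system* $G=G_1\parallel\cdots\parallel G_n$ consists of finite, possibly nondeterministic, transition systems. An event is executed jointly by all subsystems whose alphabets contain it. The set of *observable* events of $G_i$ is $\Sigma_i$, and $\Sigma=\bigcup_i\Sigma_i$. For $a\in\Sigma$, let $\mathrm{loc}(a)=\{i\mid a\in\Sigma_i\}$. The event is *private* if this set is a singleton. The natural projection onto $\Delta\subseteq\Sigma$ is $P_\Delta$, and $P_i=P_{\Sigma_i}$. Logarithms have base 2.

*Estimates and verdicts.* For $w\in\Sigma^*$, the *estimate* $Y(w)$ is the set of states that $G$ can reach by a string with observable part $w$. The string $w$ is *feasible* if $Y(w)\neq\varnothing$. As in Noori-Hosseini et al. (2018), a global state belongs to the secret set $X_S$ if at least one of its components is secret. The *current-state opacity (CSO) verdict* is 1 if $\varnothing\neq Y(w)\subseteq X_S$, and 0 otherwise. The *anonymity verdict* is 1 if $|Y(w)|=1$, and 0 otherwise.

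A *task* is a function $f$ on $\Sigma^*$ computed by a finite deterministic automaton with output. The estimate and both verdicts are tasks, since the observer $\mathcal O(G)$ computes them. A language is identified with its indicator function.

*Independent events.* Events $a,b$ are *independent* if $\mathrm{loc}(a)\cap\mathrm{loc}(b)=\varnothing$. Two strings have the same projections $P_1,\dots,P_n$ if and only if they are related by swaps of adjacent independent events (Diekert and Rozenberg 1995). A task is *order-insensitive* if such swaps never change its value. Equivalently, independent events commute in its minimal automaton.

*Gaps and definable relations.* A string $t=t_1\cdots t_\ell$ has *gaps* $0,\dots,\ell$, and $t(x,y]=t_{x+1}\cdots t_y$. Gap $j\ge1$ of a projection of $t$ is identified with the gap of $t$ directly after the $j$-th retained letter. Gap 0 is identified with gap 0.

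Consider a relation between a string, some of its gaps, and some labelings of its gaps by finite sets. It is *definable* if the strings with these marks and labels inserted form a regular language. Equivalently, and effectively, it is expressible in monadic second-order logic (Thomas 1997).

Definable relations are thus closed under Boolean operations and under quantification over gaps and labelings. The run of a finite automaton, in either direction, is definable. A relation definable on a projection of $t$ is definable on $t$. A function is definable if its graph is.

*Ambiguity.* Consider a nondeterministic automaton in which every state lies on an accepting run, and the following conditions.

- **(I)** There are states $p\ne q$ and a string that labels paths $p\to p$, $p\to q$ and $q\to q$.
- **(E)** There are a state $q$ and a string that labels two different paths $q\to q$.

Weber and Seidl (1991) show that both conditions are decidable in polynomial time, and that the number of accepting runs per string is bounded if (I) fails. Repeating the string $j$ times gives an input of length $O(j)$ with at least $j$ accepting runs under (I), and at least $2^j$ under (E).

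## 3 Problem statement

### 3.1 Local observers and their memory

**Definition 1 (Local memory).** *Local observers* for a task $f$ and a horizon $T$ are complete deterministic automata $O_i$ over $\Sigma_i$, together with a decision map $g$, such that

$$g\big(O_1(P_1w),\dots,O_n(P_nw)\big)=f(w)\qquad\text{for all } w\in\Sigma^*,\ |w|\le T.$$

Here $O_i(u)$ is the state reached on $u$. The *memory* $m_f(T)$ is the least integer $m\ge0$ for which there are local observers with at most $2^m$ states each. ∎

As in (1), the observers must also be correct on infeasible strings. If $f$ is not order-insensitive, no local observers exist for large $T$. If it is, then $m_f(T)=O(T)$, since each observer can store its input. Without shared unobservable events, (1) shows that the memory is bounded for the estimate and both verdicts.

### 3.2 Nested and crossing architectures

**Definition 2 (Architecture).** An *architecture* $\mathcal A$ is a family of nonempty subsets of $\{1,\dots,n\}$ that contains all singletons. A system or task is *on* $\mathcal A$ if $\mathrm{loc}(a)\in\mathcal A$ for all $a\in\Sigma$. The architecture is *nested* if any two of its members are disjoint or comparable. Otherwise it is *crossing*. ∎

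Every architecture with two subsystems is nested. So is one where each event is private, common to one floor of a building, or global. The line with groups $\{1,2\}$ and $\{2,3\}$ is crossing. The definition places no restriction on unobservable events.

### 3.3 Verdicts generated by shared unobservable events

The following construction supplies the systems used in the examples and negative results.

**Lemma 1 (Realization).** Let $L\subseteq\Sigma^*$ be regular and order-insensitive, and let every event outside $\Sigma_2$ be private. One can construct a modular system, with one unobservable event for each event outside $\Sigma_2$, for which every string is feasible and the CSO verdict is $L$. Its estimate satisfies $m_L(T)\le m_Y(T)\le m_L(T+c)$ for a constant $c$.

*Proof:* Let $\mathcal D$ be the minimal complete automaton of $L$. The subsystem $G_2$ is $\mathcal D$ with every $e\notin\Sigma_2$ renamed to a new unobservable event $\hat e$. Its accepting states are secret.

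For $i\neq2$, the subsystem $G_i$ has a non-secret initial state $\mathit{idle}$ with self-loops on $\Sigma_i\cap\Sigma_2$. For each $e\in\Sigma_i\setminus\Sigma_2$ it has a secret state $\mathit{wait}_e$ and transitions

$$\mathit{idle}\xrightarrow{\hat e}\mathit{wait}_e\xrightarrow{e}\mathit{idle}.$$

Consider a run with observation $w$, at whose end the waiting subsystems wait for $e_1,\dots,e_r$. In the string of $G_i$, each $\hat e$ is last or is directly followed by $e$. The string read by $G_2$, with hats removed, therefore has the same local projections as $we_1\cdots e_r$. Hence $G_2$ ends in the state that $\mathcal D$ reaches on $we_1\cdots e_r$. Conversely, every $w$ and every such choice of waiting states occurs: insert $\hat e$ before each $e$ and append $\hat e_1\cdots\hat e_r$.

Thus $Y(w)$ is nonempty and is a function of the state $q$ that $\mathcal D$ reaches on $w$. Its only element without a waiting subsystem has $G_2$ in state $q$. So $Y(w)\subseteq X_S$ exactly when $w\in L$.

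Finally, let $c$ be the number of states of $\mathcal D$. The values $L(wu)$ for $|u|\le c$ determine $q$, and the local observer states after $w$ determine those after $wu$. ∎

**Example 1.** Let $\Sigma_1=\{\mathit{tick},a\}$ and $\Sigma_2=\{\mathit{tick},b\}$. The ticks divide a string into periods.

- Deciding whether the numbers of $a$ and $b$ have equal parity takes one bit.
- Deciding whether $a$ and $b$ occur once each, in the same period, compares two numbers and takes $\Theta(\log T)$ bits.
- Deciding whether $a$ and $b$ occur in exactly the same periods compares two bit strings and takes $\Theta(T)$ bits.

By Lemma 1, each is the CSO verdict of a system with one shared unobservable event. ∎

## 4 Profiles in nested architectures

In this section and the next, $f$ is an order-insensitive task on a nested architecture. Add $\{1,\dots,n\}$ to the architecture if it is missing. The groups then form a tree under inclusion, whose leaves are the singletons. Each node $v$ partitions $\Sigma$ into

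$$U_v=\{a\mid \mathrm{loc}(a)\supsetneq v\},\quad D_v=\{a\mid \mathrm{loc}(a)\subseteq v\},\quad R_v=\{a\mid \mathrm{loc}(a)\cap v=\varnothing\}.$$

Events in $D_v$ are independent of events in $R_v$. Put $A_v=\{a\mid\mathrm{loc}(a)\supseteq v\}$. Then $U_u=A_v$ for every child $u$ of $v$, and $A_{\{i\}}=\Sigma_i$.

Let $\varphi:\Sigma^*\to M$ be the morphism onto the transition monoid of the minimal automaton of $f$, and write $f=\bar f\circ\varphi$. The images of independent events commute.

**Definition 3 (Profiles and contexts).** Let $t=t_1\cdots t_\ell\in U_v^*$. A *$v$-profile* over $t$ is a labeling $\mu$ of its gaps by elements of $\varphi(D_v^*)$. A *$v$-context* is a labeling $\nu$ by elements of $\varphi(R_v^*)$. Their value is

$$F(t,\mu,\nu)=\bar f\big(\mu_0\nu_0\,\varphi(t_1)\,\mu_1\nu_1\cdots\varphi(t_\ell)\,\mu_\ell\nu_\ell\big).$$

Two profiles over $t$ are *equivalent* if they have the same value in every context. The number of classes is $I_v(t)$. ∎

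A string $w$ has a $v$-profile and a $v$-context over $P_{U_v}w$. They are obtained by applying $\varphi$ to its $D_v$-events and its $R_v$-events in each gap. By commutation, their value is $f(w)$.

**Lemma 2 (Lower bound).** If $T\ge 2|M|(|t|+1)$, then $m_f(T)\ge\frac1n\log I_v(t)$.

*Proof:* Every element of $\varphi(D_v^*)$ or $\varphi(R_v^*)$ is the image of a string of length less than $|M|$ over the respective alphabet. Fix such strings. Every triple $(t,\mu,\nu)$ is then realized by a string of length at most $T$.

The inputs of the observers in $v$ do not depend on $\nu$, and the inputs of the others do not depend on $\mu$. Two profiles that lead the observers in $v$ to the same states therefore have the same value in every context. Hence $I_v(t)\le2^{n\,m_f(T)}$. ∎

**Lemma 3 (Codes).** One can construct an automaton $N_v$ with exactly $I_v(t)$ accepting runs on each $t\in U_v^*$, in which every state lies on an accepting run.

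If $N_v$ does not satisfy (E), there is a definable function assigning to each $(t,\mu)$ a *code* $(\sigma,x_1,\dots,x_k)$, such that two profiles over $t$ have the same code exactly when they are equivalent. Here $k$ is constant, the *shape* $\sigma$ belongs to a finite set, and the *pointers* $x_j$ are gaps of $t$. If (I) also fails, one can take $k=0$.

*Proof:* Inequivalence is recognized by an automaton that guesses a context and follows a pair of states of the automaton of $f$. Call the lexicographically least profile in a class its *representative*. Two subset constructions give a deterministic automaton for the pairs $(t,\mu)$ in which $\mu$ is a representative.

Let its states also remember the latest entry of $\mu$. Now erase $\mu$ from the input, so that the entries are guessed, and remove useless states. The result is $N_v$. Its accepting runs on $t$ correspond bijectively to the representatives over $t$.

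Suppose (E) fails. Between two states of one strongly connected component, each string then labels at most one path. Otherwise, appending a return path would give (E). Given $t$, a run is therefore determined by its first and last states, its transitions between components, and the gaps where these transitions end. The number of such transitions is less than the number of states. Let the states and transitions form the shape, and let the gaps, padded with zeros, be the pointers. The code of $\mu$ is the code of the run of its representative. All these conditions are definable.

If (I) also fails, $I_v(t)$ is bounded. Take as shape the rank of the representative among all representatives over $t$. Counting up to a constant is definable, and no pointers are needed. ∎

## 5 Incremental generation of local observers

Assume until Theorem 1 that no $N_v$ satisfies (E). Let $\kappa_v(w)$ be the code of the $v$-profile of $w$, and let $w_v=P_{A_v}w$ be the string seen by all members of $v$. At the root, $U_v=R_v=\varnothing$, so its code determines $f(w)$. The codes will be recovered incrementally, from the leaves upward.

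### 5.1 Propagation of codes

**Lemma 4 (Propagation).** Let $v$ have children $u_1,\dots,u_r$, where $r=0$ for a leaf. There is a definable partial function $\Phi_v$ such that, for all $w$,

$$\kappa_v(w)=\Phi_v\big(w_v;\kappa_{u_1}(w),\dots,\kappa_{u_r}(w)\big).$$

*Proof:* Let $t=P_{U_v}w_v$, and let $\mu^1,\dots,\mu^r$ be profiles of the children over $w_v$. Each gap of $t$ covers a stretch of $w_v$. Along this stretch, multiply in order the elements $\mu^1_g\cdots\mu^r_g$ at the gaps $g$ and the images of the letters between them. This gives a $v$-profile $\Pi(\mu^1,\dots,\mu^r)$ over $t$, and $\Pi$ is definable. Elements from different children commute, so $\Pi$ maps the child profiles of $w$ to the $v$-profile of $w$.

The class of $\Pi$ depends only on the classes of its arguments. To see this for $\mu^1$, let $\nu$ be a $v$-context over $t$. Label each gap $g$ of $w_v$ by $\mu^2_g\cdots\mu^r_g$. At the last gap of the $j$-th stretch, also multiply on the right by $\nu_j$. The result $\nu'$ is a $u_1$-context that does not depend on $\mu^1$, and

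$$F\big(t,\Pi(\mu^1,\dots,\mu^r),\nu\big)=F(w_v,\mu^1,\nu').$$

The other children are handled in the same way, by commutation.

Thus $\Phi_v$ can choose any child profiles with the given codes, apply $\Pi$, and return the code of the result. ∎

### 5.2 Labels and candidates

Two obstacles remain. The string $w_v$ is too long to store, although $\Phi_v$ depends on it. Also, a pointer of $\kappa_v$ may be unknown to every individual observer.

**Example 2.** Let $\Sigma_1=\{\mathit{tick},s,a\}$, $\Sigma_2=\{\mathit{tick},s,b\}$ and $\Sigma_3=\{\mathit{tick},c\}$. Let the verdict be 1 if $a,b,c$ occur once each and $c$ lies in the period of the first $s$ that follows both $a$ and $b$. No observer knows which occurrence of $s$ this is. However, it is the later of the first $s$ after $a$ and the first $s$ after $b$. Observers 1 and 2 can each keep one candidate. ∎

The next lemma removes both obstacles. Labelings as in part (a) are known (Courcelle and Vanicat 2003), and related decompositions are due to Colcombet (2007). The numbering of merging runs in the proof is the tape construction of Bojańczyk and Parys (2011).

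**Lemma 5 (Labels and candidates).** Let $\Psi$ be a finite family of definable relations between a string $t=t_1\cdots t_\ell$ and tuples of its gaps. There are definable functions assigning to each gap $x$ a *label* $\lambda(x)$ and a *candidate set* $C(x)$, with the following properties for $\psi\in\Psi$. Each label consists of an element of a finite set and boundedly many gaps, and each candidate set consists of boundedly many gaps.

(a) The truth of $\psi(x_1,\dots,x_k)$ can be computed from the labels of $0,\ell,x_1,\dots,x_k$, without access to $t$.

(b) If $z$ is the only gap satisfying $\psi(x_1,\dots,x_k,z)$, then $z\in C(x)$ for some $x\in\{0,\ell,x_1,\dots,x_k\}$.

*Proof:* By regularity, there is a morphism $\eta$ into a finite monoid $H$ with the following property. The truth of each $\psi$ depends only on the order and coincidences among its arguments, $0$ and $\ell$, and on the images under $\eta$ of the factors between consecutive ones.

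For each gap $g$, define a bijection $c_g:H\to\{1,\dots,|H|\}$. Fix $c_0$ arbitrarily. For elements $s'$ of the form $s\,\eta(t_{g+1})$, put

$$c_{g+1}(s')=\min\{c_g(s)\mid s\,\eta(t_{g+1})=s'\}.$$

These numbers are distinct, because the sets of preimages are disjoint. Give the other elements the remaining numbers in a fixed order. The sequence $c_g$ is the run of a finite automaton.

For $g\ge x$, let $n_x(g)=c_g(\eta(t(x,g]))$. By construction, $n_x$ is nonincreasing, so it changes fewer than $|H|$ times. Let $\lambda(x)$ consist of $x$, $c_x$, the gaps where $n_x$ changes, and its new values there. For $x\le y$,

$$\eta(t(x,y])=c_y^{-1}(n_x(y)),$$

which can be computed from $\lambda(x)$ and $\lambda(y)$. This proves (a).

For (b), perform the same construction from right to left. This gives bijections $c'_g$ and, for $g\le y$, numbers $n'_y(g)=c'_g(\eta(t(g,y]))$ that change fewer than $|H|$ times. Call $(c_g,c'_g)$ the *color* of $g$.

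Let $B(x)$ contain $x$, the gap $x+1$ if it exists, every $g>x$ with $n_x(g)\ne n_x(g-1)$, and every $1\le g\le x$ with $n'_x(g)\ne n'_x(g-1)$. For each $b\in B(x)$ and each color, let $C(x)$ contain the first gap at or after $b$ with that color, if there is one. This set is definable, has bounded size, and contains $x$.

Let $z$ be as in (b). If it is one of $0,\ell,x_1,\dots,x_k$, we are done. Otherwise $x<z<y$ for two consecutive gaps $x,y$ among these. Let $b$ be the largest element of $B(x)\cup B(y)$ with $b\le z$. Then $b>x$, and both $n_x$ and $n'_y$ are constant from $b$ to $z$.

Let $z'$ be the first gap at or after $b$ with the color of $z$. Then $x<z'\le z$, and

$$\eta(t(x,z'])=\eta(t(x,z]),\qquad \eta(t(z',y])=\eta(t(z,y]).$$

Hence $z'$ also satisfies the relation, so $z=z'\in C(x)\cup C(y)$. ∎

### 5.3 Online evaluation

Labels and candidates may depend on later parts of the string. They can nevertheless be maintained online. The *address* of a gap is the vector of letter counts of the prefix before it.

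**Lemma 6 (Online evaluation).** Let a definable function assign to each string $u$ an element of a finite set and a tuple of gaps of fixed length. A deterministic one-pass algorithm can maintain this output, with gaps given by their addresses, in $O(\log(|u|+2))$ bits.

*Proof:* Take a deterministic automaton for the graph of the function. It reads the string with marks inserted, followed by the finite element. For each of its states, store at most one placement of marks in the current prefix that leads to that state. After each letter, extend the stored placements by every choice of marks at the new gap. When several placements lead to one state, keep any one of them.

Suppose two different placements lead to the same state. An accepted completion of one would also complete the other, giving two outputs for one string. Neither placement can therefore be completed, so a correct placement is never discarded. The output is found by trying each finite element after each stored placement. Only boundedly many addresses are stored. ∎

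**Theorem 1 (Trichotomy for nested architectures).** Let $f$ be an order-insensitive task on a nested architecture. Then

$$m_f(T)=\begin{cases}\Theta(T)&\text{if some }N_v\text{ satisfies (E)},\\ \Theta(\log T)&\text{if none satisfies (E) and some satisfies (I)},\\ O(1)&\text{otherwise.}\end{cases}$$

The case can be decided in time doubly exponential in the size of the automaton of $f$. Observers that attain the rate, and do not depend on the horizon, can be constructed.

*Proof:* The lower bounds follow from Lemmas 2 and 3. Under (E) there are $2^j$ classes, and under (I) there are $j$ classes, over a string of length $O(j)$. In the first case, storing the local strings gives the upper bound.

In the third case, the codes have no pointers. For each fixed combination of shapes, the equation in Lemma 4 is a regular property of $w_v$. Observer $i$ evaluates all these properties, for all $v\ni i$, by finite automata. The decision map then finds the codes from the leaves to the root.

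In the second case, apply Lemma 5 at each internal node $v$ to the following relations on $w_v$, for all combinations of shapes:

- the graph of $\Phi_v$;
- for each $j$, the relation stating that $z$ is the $j$-th pointer returned by $\Phi_v$.

Call the resulting functions $\lambda_v$ and $C_v$. For $i\in v$, we define a set $S_{i,v}$ of boundedly many gaps of $P_{U_v}w$, definable from $P_iw$, such that

$$\text{every pointer of }\kappa_v(w)\text{ belongs to }\bigcup_{i\in v}S_{i,v}. \tag{2}$$

For $v=\{i\}$, take the pointers of $\kappa_v(w)$, which are definable from $P_iw$ by Lemma 4. For internal $v$, let $u$ be the child containing $i$. Let $S_{i,v}$ consist of the gaps of $P_{U_v}w$ that lie in $C_v(x)$ for some $x\in S_{i,u}\cup\{0,|w_v|\}$. This is definable from $P_iw$, since $w_v$ is a projection of it. Property (2) follows by induction from Lemma 5(b).

Observer $i$ maintains the code $\kappa_{\{i\}}(w)$. For every internal $v\ni i$, with $u$ as above, it also maintains the sets $S_{i,u}$ and $S_{i,v}$ and the labels

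$$\lambda_v(x),\qquad x\in S_{i,u}\cup S_{i,v}\cup\{0,|w_v|\}.$$

These data form a definable function of $P_iw$ with boundedly many gaps. By Lemma 6, they take $O(\log T)$ bits. An address determines the number of the gap in each relevant $w_v$, so all members of $v$ use the same numbering.

The decision map proceeds upward. Suppose it knows the codes of the children of $v$. By (2), it has the $\lambda_v$-labels of their pointers. It tries every shape and every tuple of pointers from $\bigcup_{i\in v}S_{i,v}$, and tests the graph of $\Phi_v$ by Lemma 5(a). By (2) and Lemma 4, exactly one choice passes, namely $\kappa_v(w)$. At the root this gives $f(w)$.

All steps are effective. The monoid $M$ has at most exponential size, and $N_v$ is obtained by two subset constructions from an automaton with quadratically many states. Testing (E) and (I) therefore takes doubly exponential time. ∎

Shared unobservable events can make the order of independent observations relevant. A small amount of common information removes this restriction.

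**Corollary 1 (Order-sensitive tasks).** Suppose that every event $a$ is preceded by an announcement of the group $\mathrm{loc}(a)$, seen by all observers. Require correctness on the announced versions of all strings of at most $T$ events. Then the memory of every task on a nested architecture is bounded, $\Theta(\log T)$ or $\Theta(T)$, and the case is decidable.

*Proof:* Treat announcements as global events, which preserves nestedness. Let $f'$ equal $f(w)$ on the announced version of $w$, and a new value $\bot$ on all other strings. An announced string has no adjacent independent events, so $f'$ is an order-insensitive task.

The format can be checked with constant memory. Each observer checks that no event precedes the first announcement. After an announcement of $v$, it checks that it sees exactly one event, of group $v$, if it belongs to $v$, and no event otherwise. The required memory thus lies between $m_{f'}(T)-O(1)$ and $m_{f'}(2T)$. Apply Theorem 1. ∎

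For two subsystems, the announcements amount to telling an observer when an event that it does not see has occurred.

## 6 Crossing architectures

Fix a crossing architecture. It contains two intersecting groups $S,S'$, neither of which contains the other. Renumber so that $1\in S\setminus S'$, $2\in S\cap S'$ and $3\in S'\setminus S$.

### 6.1 Block verdicts

Let $\Gamma$ be a finite alphabet and let $\#\notin\Gamma$. For each $\gamma\in\Gamma\cup\{\#\}$, introduce an event $\gamma^a$ with group $S$ and an event $\gamma^b$ with group $S'$. Add private events $p_1$ and $p_3$ of subsystems 1 and 3.

A *block* $z$ is a string over the two copies of $\Gamma$. Let $x(z),y(z)\in\Gamma^*$ be the strings spelled by its $a$-events and $b$-events.

Given disjoint regular sets of blocks $K_0,K_1$, let $L$ consist of the strings $w$ with

$$\begin{aligned}
P_2w&=z_1\#^a\#^b\cdots z_B\#^a\#^b,\\
P_1w&=(x_1\#\cdots x_{j-1}\#)^a\,p_1\,(x_j\#\cdots x_B\#)^a,\\
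P_3w&=(y_1\#\cdots y_{j-1}\#)^b\,p_3\,(y_j\#\cdots y_B\#)^b,
\end{aligned}$$

for some $1\le j\le B$ and $z_1,\dots,z_B\in K_0\cup K_1$ with $z_j\in K_1$. Here $x_i=x(z_i)$ and $y_i=y(z_i)$. Thus subsystems 1 and 3 privately select the same block, and that block belongs to $K_1$.

The language depends only on local projections, so it is order-insensitive. It is also regular. An automaton checks the form of $P_2w$ and that $p_1,p_3$ occur once each. It checks that the next $a$-event after $p_1$ and the next $b$-event after $p_3$ are the first of their kinds in one segment $z_j\#^a\#^b$, and that $z_j\in K_1$. By Lemma 1, $L$ is the CSO verdict of a system with two unobservable events.

Let $w(\bar z,j,j')$ be obtained from $z_1\#^a\#^b\cdots z_B\#^a\#^b$ by inserting $p_1$ before block $j$ and $p_3$ before block $j'$. On this string, observer 1 sees only $\bar x$ and $j$, and observer 3 sees only $\bar y$ and $j'$. The inputs of the other $n-2$ observers, called the *middle observers*, do not depend on $j$ or $j'$.

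**Lemma 7 (Short and long blocks).** Let $1\le\theta\le T+1$. Suppose two automata with at most $2^s$ states, reading $x(z)$ and $y(z)$, together determine which $K_i$ contains $z$, for all $z\in K_0\cup K_1$ with $|z|\le T$ and $|x(z)|<\theta$. Then

$$m_L(T)=O(s+T/\theta+\log T).$$

*Proof:* Call a block *long* if $|x(z)|\ge\theta$. Observer 2 checks the form of $P_2w$. It also stores one bit for each of the at most $T/\theta$ long blocks, telling which $K_i$ contains it.

Observers 1 and 3 check that their private event occurs once, at the start of a block. Each stores the number of that block and runs its automaton on it. Observer 1 also stores whether the selected block is long, and how many long blocks precede it.

The decision map checks the formats and compares the block numbers. It obtains the value of the selected block from observer 2 if the block is long, and from the two automata otherwise. ∎

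**Example 3.** Let the blocks be letter-by-letter interleavings of two bit strings of equal length. Put a block in $K_1$ if the strings are equal, and in $K_0$ otherwise. Storing short blocks and taking $\theta=\sqrt T$ gives $m_L(T)=O(\sqrt T)$. The proof of Theorem 2, with $h=k=1$, gives a matching lower bound. ∎

### 6.2 Rational exponents

Smaller exponents are obtained by allowing the observers to compare only a sample of a block. The nested structure is inspired by Simon's (1990) automata with fractional growth. The trade-off between observers resembles the addressing problems of Babai et al. (2003).

A *tree* of height 0 is a bit. A tree of height $h\ge1$ is a nonempty list of trees of height $h-1$, written in brackets. For $0\le k\le h$, a *$k$-sample* is a set of leaves defined as follows.

- The only 0-sample consists of the first leaf.
- For $k\ge1$, a union of one $(k-1)$-sample from every child is a $k$-sample.
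- For $1\le k<h$, a $k$-sample of any one child is also a $k$-sample.

**Lemma 8 (Samples).** Fix $1\le k\le h$.

(a) Every tree of height $h$ with $\ell$ leaves has a $k$-sample of size at most $\ell^{k/h}$.

(b) For all large $r$, the complete $r$-ary tree of height $h$ has $2^{\lfloor r^k/4\rfloor}$ assignments of bits, any two of which differ on every $k$-sample.

*Proof:* (a) Use induction on $h$, including the trivial cases $k=0$ and $k=h$. Let $0<k<h$, and let the root have $r$ children. The smallest child gives a sample of size at most

$$s_1=(\ell/r)^{k/(h-1)}.$$

By concavity, taking a $(k-1)$-sample from every child gives one of size at most

$$s_2=r(\ell/r)^{(k-1)/(h-1)}.$$

Finally, $\min(s_1,s_2)\le s_1^{(h-k)/h}s_2^{k/h}=\ell^{k/h}$.

(b) Every $k$-sample has $r^k$ leaves. Their number $\sigma(h,k)$ satisfies $\sigma(h,0)=1$ and

$$\sigma(h,k)\le\sigma(h-1,k-1)^r+r\,\sigma(h-1,k),$$

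where the last term is absent for $k=h$. Induction gives $\log\sigma(h,k)=O(r^{k-1}\log r)$.

Choose the assignments independently and uniformly at random. Two given assignments agree on a given sample with probability $2^{-r^k}$. The probability that some pair agrees on some sample is at most $2^{r^k/2}\,\sigma(h,k)\,2^{-r^k}$, which is less than 1 for large $r$. ∎

The lower bound uses a lemma of Natarajan (1989). For $X\subseteq\mathcal C^B$, call a set $J$ of coordinates *shattered* if there are $u,u'\in\mathcal C^J$, different in every coordinate, such that all $2^{|J|}$ mixtures of $u$ and $u'$ are restrictions of elements of $X$. If $d$ is the largest size of a shattered set, then

$$|X|\le(B|\mathcal C|^2)^d. \tag{3}$$

**Theorem 2 (Intermediate rates).** For every crossing architecture and every rational $\alpha\in(0,1/2]$, there is a modular system on it whose CSO verdict and state estimate both have memory $\Theta(T^\alpha)$. The system has two unobservable events, and every string is feasible.

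*Proof:* Write $\alpha=k/(h+k)$ with integers $1\le k\le h$. Consider the letter-by-letter interleavings of two trees $x,y$ of height $h$ with the same brackets. Put such a block in $K_1$ if $x=y$, and in $K_0$ if $x$ and $y$ differ on every $k$-sample.

These sets are disjoint and regular. Indeed, for $k'\ge1$, two subtrees differ on every $k'$-sample exactly when both of the following hold:

- Some pair of corresponding children differs on every $(k'-1)$-sample.
- If $k'$ is less than their height, all pairs of corresponding children differ on every $k'$-sample.

An automaton evaluates this with boundedly many bits per level. By Lemma 1, it suffices to estimate $m_L$.

*Upper bound.* Let $\theta=T^{h/(h+k)}$. By Lemma 8(a), a tree in a short block has a $k$-sample of size at most $\theta^{k/h}=T^\alpha$. Observers 1 and 3 each compute the string of bits on a smallest sample, as follows.

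For each open subtree, keep its first leaf. For each admissible $k'\le k$, also keep the concatenation of the best $(k'-1)$-samples of its completed children, and the first shortest of their best $k'$-samples. When the subtree closes, its best $k'$-sample is the shorter available string, with ties resolved in favor of the concatenation.

Replace any string longer than $T^\alpha$ by an overflow symbol, treated as infinitely long. By induction, every best sample of size at most $T^\alpha$ is still computed correctly. Only boundedly many strings are stored.

All choices depend on the brackets alone, so the two observers select the same sample. Their strings agree exactly for blocks in $K_1$. Since $T/\theta=T^\alpha$, Lemma 7 gives $m_L(T)=O(T^\alpha)$.

*Lower bound.* For large $T$, put

$$r=\lfloor(T/9)^{1/(h+k)}\rfloor,\qquad B=r^k,\qquad s=\lfloor B/4\rfloor.$$

Let $\mathcal C$ be the set of $2^s$ trees from Lemma 8(b). Each has at most $3r^h$ symbols. Any $\bar x,\bar y\in\mathcal C^B$ define $B$ blocks $\bar z$ in $K_0\cup K_1$. The string $w(\bar z,j,j)$ has length at most $T$, and it belongs to $L$ exactly when $x_j=y_j$.

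Consider observers with $m$ bits each. If $m>s/4$, then $m=\Omega(B)$. Assume therefore that $m\le s/4$.

The *signature* of $\bar x\in\mathcal C^B$ is the list of states reached by observers 1 and 3 when $\bar y=\bar x$, for $j=1,\dots,B$. There are at most $2^{2Bm}$ signatures. Some set $X$ of at least $2^{Bs/2}$ vectors thus has a common signature. By (3), it shatters a set $J$ with

$$|J|\ge\frac{Bs/2}{2s+\log B}\ge\frac B6.$$

Fix $\bar y\in X$ with restriction $u$, and choose one $\bar x\in X$ for each mixture of $u$ and $u'$. These vectors have $2^{|J|}$ different patterns of agreement with $\bar y$. For every $j$, the states of observers 1 and 3 are the same for all of them. The states of the middle observers do not depend on $j$, so they must distinguish all the patterns.

Hence $(n-2)m\ge B/6$. In both cases $m=\Omega(B)=\Omega(T^\alpha)$. ∎

### 6.3 Undecidability

The last reduction uses the classical description of a computation by comparing a sequence of configurations with its shifted successors (Hartmanis 1967). The additional point is that a non-halting machine must yield observers with logarithmic memory.

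**Theorem 3 (Undecidability).** Fix a crossing architecture. From a deterministic Turing machine one can construct a modular system on it, with two unobservable events and with every string feasible, such that the following holds. Its CSO verdict and state estimate have memory $\Theta(T)$ if the machine halts on the empty input, and $\Theta(\log T)$ otherwise.

*Proof:* Let $\gamma_0,\gamma_1,\dots$ be the configurations of the computation, in a standard encoding, and let $\diamond$ be a separator. A finite transducer maps each non-halting configuration $d$ to its successor $d^+$. Record its runs by $a$-events for symbols read and $b$-events for symbols written.

Let $K_0$ contain the blocks that begin with $(\gamma_0\diamond)^b$, continue with runs transforming $d_i\diamond$ into $d_i^+\diamond$ for $0\le i<e$, and end with $(d_e\diamond)^a$. Here $e\ge0$, the $d_i$ with $i<e$ are arbitrary non-halting configurations, and $d_e$ is halting. Such a block has

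$$x=d_0\diamond d_1\diamond\cdots d_e\diamond,\qquad y=\gamma_0\diamond d_0^+\diamond\cdots d_{e-1}^+\diamond.$$

Let $K_1$ contain the letter-by-letter interleavings of a nonempty string with itself, starting with an $a$-event. The two sets are regular, and their first events show that they are disjoint. By Lemma 1, it again suffices to estimate $m_L$.

Suppose the machine halts. Its full computation gives blocks $z^0\in K_0$ and $z^1\in K_1$ with the same $x$ and the same $y$. Consider $w(\bar z,j,j)$ for $\bar z\in\{z^0,z^1\}^B$, where $B=\Theta(T)$. The inputs of observers 1 and 3 depend only on $j$. The middle observers must therefore distinguish all $2^B$ sequences, and $m_L(T)=\Theta(T)$.

Suppose the machine does not halt. Let $\rho(x)$ be the largest $g\ge0$ such that $\gamma_0\diamond\cdots\gamma_{g-1}\diamond$ is a prefix of $x$. For a block in $K_1$, clearly $\rho(x)=\rho(y)$.

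For a block in $K_0$, put $g=\rho(x)$. Then $g\le e$, since $d_e$ is halting and $\gamma_e$ is not. Consequently $y$ begins with $\gamma_0\diamond\cdots\gamma_g\diamond$, and $\rho(y)>\rho(x)$.

On strings of length at most $T$, an automaton with $O(T)$ states computes $\rho$. It has the first $T$ symbols of the computation built into its transitions, and records the length of the longest matching prefix. Lemma 7 with $\theta=T+1$ gives $m_L(T)=O(\log T)$.

For the matching lower bound, take $B=\Theta(T)$ copies of one block in $K_1$. Then $w(\bar z,j,j')\in L$ exactly when $j=j'$. Observer 1 must reach different states for different $j$, so $m_L(T)\ge\log B$. ∎

Theorems 1–3 give the following characterization.

**Corollary 2 (Architecture dichotomy).** For an architecture $\mathcal A$, the following are equivalent.

1. $\mathcal A$ is nested.
2. Every order-insensitive CSO verdict on $\mathcal A$ has bounded, logarithmic or linear memory.
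3. It is decidable whether an order-insensitive CSO verdict on $\mathcal A$ has memory $O(\log T)$. ∎

## 7 Conclusions

Shared unobservable events can force local observers to use unbounded memory. The possible rates are governed by the way the *observable* events are shared. For order-insensitive tasks on nested architectures, the choice is between finite automata, a fixed number of counters, and a log of linear size, and an algorithm finds the right one. A single pair of crossing groups destroys both conclusions, even though the architecture may be just a line of three subsystems.

Several questions remain open. Theorem 2 does not produce exponents strictly between $1/2$ and 1, and the exact complexity of the test in Theorem 1 is not determined. The results concern deterministic observers that are correct on all strings. Randomized observers, and observers that may assume a feasible observation, require a separate classification.
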